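# A sharp sample size threshold for the recovery of large sparse correlation matrices under bounded kurtosis

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many IID observations, $T$, are needed to recover an $N\times N$ correlation matrix that has at most $m$ non-zero elements per row, each at least $\rho$ in absolute value. The marginal kurtoses are bounded by a constant $\kappa$, and the dependence among the variables is otherwise arbitrary. As $N/m\to\infty$, the minimax threshold is
$$T^*=\frac{2\kappa\ln(N/m)}{(1+\rho)\ln(1+\rho)+(1-\rho)\ln(1-\rho)}.$$
If $T$ falls short of $T^*$ by a fixed factor, every estimator misclassifies of the order of $mN$ elements in the worst case. If $T$ exceeds $T^*$ by a fixed factor, a pruned version of the multiple testing estimator of Bailey, Pesaran and Smith, tuned to the class, misclassifies $o(mN)$ elements on average. After a clipping step it also attains their Frobenius rate, $\sqrt{mN/T}$. These results allow $N$ to grow exponentially in $T$. For $m=2$ and fixed $\kappa>1$ and $\rho<1$, the Bonferroni, Holm and Benjamini–Hochberg procedures cannot attain the threshold, whichever valid pair-wise $p$-values they use.

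**JEL Classifications:** C13, C58

**Keywords:** Sparse correlation matrices, Minimax lower bounds, Multiple testing, Non-linear dependence, Support recovery

## 1 Introduction

Deciding which of many variables are correlated is a basic step in portfolio construction, panel data modelling and the study of gene networks. In these applications the number of variables, $N$, can be far larger than the number of observations, $T$. The data also tend to have heavy tails and common volatility, so that uncorrelated variables need not be independent.

The usual remedy is to set small sample covariances or correlations to zero (Bickel and Levina (2008), El Karoui (2008)). Bailey, Pesaran and Smith (2015, BPS; a revised version appeared in 2019) choose the cut-off by multiple testing (MT). They retain a sample correlation if its absolute value exceeds $T^{-1/2}\Phi^{-1}[1-p/(2f(N))]$, where $p$ is a nominal size. To allow for non-linear dependence they take $f(N)$ of order $N^{\kappa_{\max}}$, where $\kappa_{\max}$ is the largest value of $E(y_{it}^2y_{jt}^2)$ among uncorrelated standardised pairs.

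BPS assume bounded fourth moments, an Edgeworth expansion, a bounded number $m$ of non-zero correlations per row, and a positive lower bound on their size. Their Theorem 2 gives the Frobenius rate $\sqrt{mN/T}$, free of logarithms, when $N/\sqrt T\to0$. Their Theorem 3 concerns support recovery when $\ln f(N)/T\to0$. This leaves open how large $N$ can be, and whether the factor $\kappa_{\max}$ is a feature of the problem or of the method.

Two strands of the literature come closest to these questions. The first gives sufficient conditions. Cai and Liu (2011) obtain exact support recovery with explicit constants, for sub-Gaussian data with $\ln N=o(T^{1/3})$, or for polynomially growing $N$ under higher moments. The robust estimators of Avella-Medina et al. (2018) and Ke et al. (2019) need only four moments. They succeed once $T$ is a large enough multiple of $\ln N/\rho^2$, where $\rho$ is the smallest non-zero absolute correlation, but the best multiple is not identified.

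The second strand concerns the matching of two databases, for which the critical value of $\ln N/T$ is the mutual information of a matched pair. See Shirani et al. (2019), and Dai et al. (2019) for the Gaussian case. These thresholds are sharp, but the distribution is known and unmatched series are independent.

This paper obtains the sharp threshold when the distribution is unknown, the dependence is arbitrary, and the marginal kurtoses are at most $\kappa$. Let
$$h(r)=\frac{1+r}{2}\ln(1+r)+\frac{1-r}{2}\ln(1-r),\qquad T^*=\frac{\kappa\ln(N/m)}{h(\rho)}. \tag{1}$$
For observations that are IID over time, and as $N/m\to\infty$, we show that $T^*$ is the minimax sample size for classifying all but $o(mN)$ elements correctly. For fixed $m$, $\rho$ and $\kappa$, it follows that the Frobenius rate of BPS can be attained if $\limsup\ln N/T<h(\rho)/\kappa$, and by no estimator if $\liminf\ln N/T>h(\rho)/\kappa$. To our knowledge, no sharp threshold was previously available under moment conditions alone.

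The lower bound comes from a simple design with common volatility. The main task is to show that no other distribution is harder, and this rests on two observations. First, an elementary exponential inequality delivers the exponent $h/\kappa$ for an uncorrelated pair, provided a truncated form of $E(y_{it}^3y_{jt}+y_{it}y_{jt}^3)$ is small. Second, sparseness forces this moment to be small for all but $O(mN)$ pairs. A test that must be valid for each pair in isolation cannot use the second fact. We show that the standard multiple testing procedures therefore need strictly more than $T^*$ observations, for $m=2$ and fixed $\kappa>1$ and $\rho<1$.

Section 2 introduces the estimator and states the matching bounds. Section 3 treats pair-wise procedures, and Section 4 concludes. The theorems are proved in the Appendix, with three technical lemmas collected in a Supplementary Appendix.

**Notation:** $I(\cdot)$ is the indicator function, $\|\cdot\|_F$ is the Frobenius norm, and $\langle a\rangle=T^{-1}\sum_{t=1}^Ta_t$. The letter $C$ denotes constants that depend only on $\kappa$ and $\epsilon$ and may change from line to line. The expansion $h(r)=\sum_{k\ge1}r^{2k}/[2k(2k-1)]$ shows that $h(r)/r^2$ extends continuously to $[0,1]$, with
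$$r^2/2\le h(r)\le r^2\ln2. \tag{2}$$

## 2 Recovering the correlation matrix: A pruned multiple testing (PMT) approach

Let $\mathbf x_t=(x_{1t},\dots,x_{Nt})'$ have unknown means $\mu_i$, unknown variances $\sigma_{ii}\in(0,\infty)$ and correlation matrix $\mathbf R=(\rho_{ij})$. Put $y_{it}=(x_{it}-\mu_i)/\sqrt{\sigma_{ii}}$.

**Assumption 1** *Each row of $\mathbf R$ has at most $m$ non-zero elements, the diagonal included, where $2\le m<N$. Every non-zero element satisfies $|\rho_{ij}|\ge\rho$, where $0<\rho\le1$.*

**Assumption 2** *The vectors $\mathbf x_1,\dots,\mathbf x_T$ are IID, and $E(y_{it}^4)\le\kappa$ for all $i$.*

Denote this class of distributions by $\mathcal P=\mathcal P(N,m,\rho,\kappa)$. The constant $\kappa\ge1$ is fixed, while $m$ and $\rho$ may vary with $N$. By the Cauchy–Schwarz inequality, $\kappa_{\max}\le\kappa$.

We measure the support recovery of an estimator $\check{\mathbf R}=(\check\rho_{ij})$ by the number of misclassified elements,
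$$H(\check{\mathbf R})=\sum_{i\ne j}\left|I(\check\rho_{ij}\ne0)-I(\rho_{ij}\ne0)\right|.$$
The identity matrix already has $H\le mN$, so the aim is $E(H)=o(mN)$. This asks for more than a true positive rate tending to one and a false positive rate tending to zero. Those two requirements place no limit on $N$: by Lemma 1, thresholding at $\rho/2$ meets them whenever $T\rho^2\to\infty$.

Let $\hat\rho_{ij}$ be the sample correlation, set to zero if either sample variance vanishes. Given a threshold $\tau\in(0,1)$, the estimator $\widetilde{\mathbf R}_{PMT}$ is computed in three steps.

1. Form the graph on $\{1,\dots,N\}$ that joins $i\ne j$ when $|\hat\rho_{ij}|>\tau$.
2. While some vertex has at least $4m$ neighbours, take the first such vertex and one of its neighbours chosen uniformly at random, and delete both.
3. Keep $\hat\rho_{ij}$ on the surviving edges, put ones on the diagonal, and set all other elements to zero.

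Without step 2 this is the MT estimator with threshold $\tau$. Pruning prevents a few series with atypical samples from generating many false positives.

When $\tau$ is small, we use a further step for the Frobenius norm. Take $k=\lceil T\tau^2\rceil$ disjoint blocks of $\lfloor T/k\rfloor$ observations, and let $\rho^\circ_{ij}$ be the median of the $k$ block sample correlations, as in the median-of-means method of Nemirovsky and Yudin (1983). The clipped estimator $\widetilde{\mathbf R}_{C\text{-}PMT}$ moves each off-diagonal element of $\widetilde{\mathbf R}_{PMT}$ to the nearest point of $[\rho^\circ_{ij}-w,\rho^\circ_{ij}+w]$, where $w=104\sqrt\kappa\,\tau$. This constant has not been optimised.

### 2.1 Theoretical limits and properties of the PMT estimator

The upper bounds rest on the following proposition.

**Proposition 1** *Suppose that Assumptions 1 and 2 hold, and let $0<\epsilon<1$ and $0<\tau\le1-\epsilon$. There are events $A_1,\dots,A_N$ with $\Pr(A_i^c)\le C/(T\tau^2)$, and a non-random set $\mathcal E$ of at most $CmN$ pairs, such that for all $(i,j)\notin\mathcal E$ with $\rho_{ij}=0$,*
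$$\Pr\left(\{|\hat\rho_{ij}|>\tau\}\cap A_i\cap A_j\right)\le2\exp\left[-(1-\epsilon)Th(\tau)/\kappa\right]. \tag{3}$$

**Proof of Proposition 1.** Define
$$\lambda=\frac12\ln\frac{1+\tau}{1-\tau},\qquad \Lambda=-\frac12\ln(1-\tau^2),\qquad \beta=\frac{(2+\tau)\ln(1+\tau)-2\tau}{\tau}. \tag{4}$$
Then $h(\tau)=\lambda\tau-\Lambda$, and $0<\beta\le\Lambda$ by Lemma 2. Let $M^2=L/\tau$, with $L$ chosen below. For real $a$ and $b$, put $z=ab/\kappa$, $v=(a^2+b^2)/(2\kappa)$, and
$$\xi(a,b)=\left[\lambda z-(\Lambda-\beta)v-\beta v^2\right]I(|a|\le M,|b|\le M),\qquad \phi(a)=a^3I(|a|\le M). \tag{5}$$
Let $C_0=C_0(\epsilon)$ and $L_0$ be the constants of Lemma 3, with $C_0$ enlarged so that $5\lambda\tau+\Lambda\le C_0\tau^2$. Set $\eta=\min\{1/10,\epsilon/(4C_0)\}$ and $L=\max\{L_0,2\kappa/\eta\}$.

*The exceptional pairs.* Let $\gamma_{ij}=E[\phi(y_{it})y_{jt}]$. The largest eigenvalue of $\mathbf R$ is at most $m$, and $E[\phi(y_{it})^2]\le M^2\kappa$. Hence
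$$\sum_j\gamma_{ij}^2=E\Big[\phi(y_{it})\sum_j\gamma_{ij}y_{jt}\Big]\le(M^2\kappa)^{1/2}\Big(m\sum_j\gamma_{ij}^2\Big)^{1/2},$$
so that $\sum_j\gamma_{ij}^2\le mL\kappa/\tau$. Let $\mathcal E$ consist of the pairs with $\max(|\gamma_{ij}|,|\gamma_{ji}|)>\eta/\tau$. It has at most $2mNL\kappa/\eta^2$ members. For an uncorrelated pair outside $\mathcal E$, Lemma 3 gives
$$E\,e^{\xi(y_{it},y_{jt})}\le\exp(C_0\eta\tau^2/\kappa). \tag{6}$$

*The events.* Let $A_i$ be the event that
$$\langle y_i\rangle^2\le\eta\tau,\quad|\langle y_i^2\rangle-1|\le\eta,\quad\langle y_i^4I(|y_i|\le M)\rangle\le\kappa(1+\eta),\quad\langle y_i^2I(|y_i|>M)\rangle\le\eta\tau.$$
The first condition fails with probability at most $1/(T\eta\tau)$. The averages in the other three have means $1$, at most $\kappa$, and at most $\kappa/M^2\le\eta\tau/2$. Their variances are at most $\kappa/T$, $M^4\kappa/T$ and $\kappa/T$. Chebyshev's inequality gives $\Pr(A_i^c)\le C/(T\tau^2)$.

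*The tail bound.* Suppose that $A_i\cap A_j$ occurs and $\hat\rho_{ij}>\tau$. The sample variances of $y_i$ and $y_j$ are at least $1-2\eta$, so $\langle y_iy_j\rangle\ge\tau(1-3\eta)$. Write $\chi_t=I(|y_{it}|\le M,|y_{jt}|\le M)$, and evaluate $z$, $v$ and $\xi$ at $(y_{it},y_{jt})$. We have $v^2\le(y_{it}^4+y_{jt}^4)/(2\kappa^2)$ and
$$|y_{it}y_{jt}|(1-\chi_t)\le y_{it}^2I(|y_{it}|>M)+y_{jt}^2I(|y_{jt}|>M).$$
It follows that $\kappa\langle z\chi\rangle\ge\tau(1-5\eta)$, $\kappa\langle v\chi\rangle\le1+\eta$ and $\kappa\langle v^2\chi\rangle\le1+\eta$. Therefore
$$\kappa\langle\xi\rangle\ge\lambda\tau(1-5\eta)-\Lambda(1+\eta)\ge h(\tau)-C_0\eta\tau^2.$$
By (6), independence over $t$ and Markov's inequality, this has probability at most $\exp\{-T[h(\tau)-2C_0\eta\tau^2]/\kappa\}$. By (2), $2C_0\eta\tau^2\le\epsilon h(\tau)$. Changing the sign of $y_j$ leaves $A_j$ and $\mathcal E$ unchanged and covers the case $\hat\rho_{ij}<-\tau$. ■

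We now state the lower bound, followed by the two upper bounds that match it.

**Theorem 1** *(Lower bound) Fix $\kappa\ge1$ and $0<\epsilon<1$. Suppose that $N/m\to\infty$ and $T\le(1-\epsilon)T^*$. Then, uniformly in $\rho\in(0,1]$,*
$$\inf_{\check{\mathbf R}}\sup_{\mathcal P}E\,H(\check{\mathbf R})\ge[1-o(1)]\,N\lfloor m/2\rfloor,\qquad\inf_{\check{\mathbf R}}\sup_{\mathcal P}E\|\check{\mathbf R}-\mathbf R\|_F^2\ge[1-o(1)]\,N\lfloor m/2\rfloor\rho^2,$$
*where the infima are over all estimators, including randomised ones.*

**Proof.** See Appendix. ■

**Theorem 2** *(Support recovery) Suppose that Assumptions 1 and 2 hold. Let $0<\epsilon<1$, and let $\tau>0$ satisfy*
$$\tau\le(1-\epsilon)\rho,\qquad Th(\tau)\ge(1+\epsilon)\kappa\ln(N/m). \tag{7}$$
*Then $E\,H(\widetilde{\mathbf R}_{PMT})\le CmN/(T\tau^2)$.*

**Proof.** See Appendix. ■

**Theorem 3** *(Frobenius norm) Under the conditions of Theorem 2, $E\|\widetilde{\mathbf R}_{PMT}-\mathbf R\|_F^2\le CmN/(T\tau^2)$. If also $N\ge8m$, then*
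$$E\|\widetilde{\mathbf R}_{C\text{-}PMT}-\mathbf R\|_F^2\le C\,\frac{mN}{T}.$$

**Proof.** See Appendix. ■

**Corollary 1** *(Sharp threshold) Fix $\kappa\ge1$ and $0<\delta<1$, and let $N/m\to\infty$.*

*(a) If $T\ge(1+\delta)T^*$, the minimax risks over $\mathcal P$ under $H$ and the squared Frobenius norm are $O(mN/\ln(N/m))$ and $O(mN/T)$, respectively.*

*(b) If $T\le(1-\delta)T^*$, they are at least $[1/3-o(1)]mN$ and $[1/3-o(1)]mN\rho^2$.*

**Proof.** The function $h(r)/r^2$ is positive and uniformly continuous on $[0,1]$. In case (a), $\tau=(1-\epsilon)\rho$ therefore satisfies (7) for some $\epsilon$ that depends only on $\delta$. Also $T\tau^2\ge\ln(N/m)$ by (2) and (7), so Theorems 2 and 3 give the result. Part (b) follows from Theorem 1, since $\lfloor m/2\rfloor\ge m/3$. ■

**Remark 1** *The squared Frobenius risk thus falls by a factor of order at least $\ln(N/m)$ as $T$ crosses $T^*$. For fixed $\rho$, the case considered by BPS, clipping is unnecessary and the lower bound carries over to their criterion, $E\|\cdot\|_F$. Indeed, projecting an estimator on the ball $\|\mathbf A-\mathbf I_N\|_F\le\sqrt{mN}$ cannot increase its loss, and bounds that loss by $2\sqrt{mN}$. In case (b) the minimax value of $E\|\check{\mathbf R}-\mathbf R\|_F$ is therefore of order $\sqrt{mN}$.*

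**Remark 2** *Suppose that $m$ is bounded and $\ln N=o(T)$. The solution of $Th(\tau)=\kappa\ln(N/m)$ is then asymptotic to $\sqrt{2\kappa\ln N/T}$, as is the BPS threshold with $f(N)=N^\kappa$. The design behind Theorem 1 has $\kappa_{\max}=\kappa$. In the worst case, no estimator can therefore avoid the allowance that BPS make for non-linear dependence.*

**Remark 3** *For $m=2$ that design has bounded observations, and $\mathbf R$ has smallest eigenvalue $1-\rho$. For bounded $m$ and fixed $\rho<1$, the threshold is thus already attained by well-conditioned matrices. The design for $m\ge4$ repeats series and is singular.*

## 3 Comparison with pair-wise procedures

The PMT estimator uses the whole sample correlation matrix in deciding on each element. We now give examples that show what is lost by the usual pair-wise methods. Throughout this section $m=2$, $N$ is even, and $\kappa>1$ and $0<\rho<1$ are fixed.

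### 3.1 Multiple testing with valid p-values

Call $p_{ij}$ a *valid pair-wise $p$-value* if it is computed from the $T$ observations on $(x_{it},x_{jt})$, and $\Pr(p_{ij}\le u)\le u$ for all $u\in[0,1]$ under every bivariate distribution with zero correlation and marginal kurtoses at most $\kappa$. Any test statistic is allowed.

**Theorem 4** *(Cost of pair-wise validity) There are a number $D<h(\rho)/\kappa$ and a bivariate distribution $P$, with correlation $\rho$ and marginal kurtoses at most $\kappa$, for which the following holds. Let $\mathbf x_t$ consist of $N/2$ independent draws from $P$, and let $N,T\to\infty$ with $\liminf\ln N/T>D$. Apply to any valid pair-wise $p$-values, at a fixed level, either the row-wise Bonferroni procedure, or the Bonferroni, Holm (1979) or Benjamini and Hochberg (1995) procedure over all pairs. Then $E(H)\ge[1-o(1)]N$.*

*Moreover, $P$ and $D$ can be chosen so that $\limsup_{\kappa\to\infty}\kappa D\le\rho^2/(1+\rho)^2$.*

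**Proof.** See Appendix. ■

If $\ln N/T$ converges to a point of $(D,h(\rho)/\kappa)$, these procedures asymptotically do no better than the identity matrix, while PMT has $E(H)=O(N/T)$. The sample size they need exceeds $T^*$ by a factor of at least $h(\rho)/(\kappa D)$. For large $\kappa$ and $\rho$ near one, this factor exceeds any given number below $4\ln2\approx2.77$.

### 3.2 Thresholding without pruning

If step 2 is omitted, the Frobenius rate is lost at a much smaller dimension.

**Theorem 5** *(Need for pruning) There is a constant $c>0$ such that, for all large $T$ and all even $N\ge4$, some distribution in $\mathcal P(N,2,\rho,\kappa)$ gives*
$$E\|\widetilde{\mathbf R}_{MT}-\mathbf R\|_F\ge c\min(N/T,\sqrt N)$$
*for every non-random threshold. In particular, the MT estimator does not attain the rate $\sqrt{N/T}$ uniformly over this class when $T\to\infty$ and $N/T\to\infty$.*

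**Proof.** See Appendix. ■

## 4 Concluding Remarks

For IID observations with bounded kurtosis, $\kappa\ln(N/m)/h(\rho)$ observations are, to first order, necessary and sufficient to classify all but $o(mN)$ elements of a sparse correlation matrix. With fixed parameters, the Frobenius rate that BPS state for $N=o(\sqrt T)$ extends, after pruning, to $N=e^{\alpha T}$ for every $\alpha<h(\rho)/\kappa$. No estimator extends it to any $\alpha>h(\rho)/\kappa$.

The threshold is a worst case, and it may be lower for smaller classes such as the Gaussian. The estimator needs $m$, and either $\rho$ or $\kappa$ to set $\tau$. The clipping step needs $\kappa$. We have not treated exact support recovery, the spectral norm or serial dependence.

## Appendix: Mathematical proofs of the theorems

**Proof of Theorem 1.** We construct a prior on $\mathcal P$ and use the strong converse argument of channel coding (Wolfowitz (1957)). Put
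$$g=\lfloor m/2\rfloor,\qquad n=\lfloor N/g\rfloor\ge N/m,\qquad n_1=\lfloor(n-n/\ln n)/2\rfloor,\qquad n_2=n-n_1.$$
Let $\pi$ be a uniformly random injection from $\{1,\dots,n_1\}$ to $\{1,\dots,n_2\}$. Independently of $\pi$ and of each other, let $W_t$ be Bernoulli variables with mean $1/\kappa$, $u_{jt}$ uniform signs, and $\nu_{it}$ signs with mean $\rho$. Define $u'_{it}=u_{\pi(i),t}\nu_{it}$.

We call the $n_2$ series $\sqrt\kappa W_tu_{jt}$ *sources*, and the $n_1$ series $\sqrt\kappa W_tu'_{it}$ *followers*. The vector $\mathbf x_t$ contains $g$ copies of each source and each follower. Its remaining $N-gn$ components are independent uniform signs. Given $\pi$, all components have mean zero, unit variance and fourth moment at most $\kappa$. Each row of $\mathbf R$ has at most $2g\le m$ non-zero elements, equal to $\rho$ or $1$. The distribution therefore belongs to $\mathcal P$.

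Fix a follower $i$. Reveal all the $W_t$, all the source signs, and the signs and values of $\pi$ of all other followers. This can only reduce the Bayes risk. Given this information, $J=\pi(i)$ is uniform on $k=n_2-n_1+1\ge n/\ln n$ candidates. The only remaining data that bear on $J$ are the $u'_{it}$ with $W_t=1$. Under $J=j$, their density relative to uniform signs is
$$\ell_j=\prod_{t:W_t=1}(1+\rho u'_{it}u_{jt}).$$
The posterior probabilities are $\omega_j=\ell_j/\sum_l\ell_l$, with sums taken over the candidates. Since the mixture density is $k^{-1}\sum_l\ell_l$, we have $E(1/\sum_l\ell_l)\le1/k$. Thus, with $\theta=n^{1-\epsilon/2}$,
$$E(\omega_J)\le\Pr(\ell_J>\theta)+\theta/k.$$

Now $\ln\ell_J=\sum_tW_t\ln(1+\rho\nu_{it})$ has mean $Th(\rho)/\kappa\le(1-\epsilon)\ln n$. The inequality $x\ln^2x\le(x-1)^2$ gives $E\ln^2(1+\rho\nu_{it})\le\rho^2$. By (2), the variance of $\ln\ell_J$ is therefore at most $T\rho^2/\kappa\le2\ln n$. Chebyshev's inequality yields
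$$E(\omega_J)\le\delta_n=\frac{8}{\epsilon^2\ln n}+n^{-\epsilon/2}\ln n\to0.$$
Consequently, any statistics $a_j$ satisfy
$$E\sum_j[a_j-I(J=j)]^2\ge E\sum_j\omega_j(1-\omega_j)=1-E(\omega_J)\ge1-\delta_n. \tag{8}$$

Fix $r,s\le g$. The element of $\mathbf R$ that links copy $r$ of follower $i$ to copy $s$ of source $j$ equals $\rho I(J=j)$. Apply (8) with $a_j$ equal to the estimate of this element divided by $\rho$, or to the indicator that the estimate is non-zero. Sum over $i$, $r$ and $s$, and do the same for the transposed elements. The two Bayes risks are at least $2n_1g^2(1-\delta_n)\rho^2$ and $2n_1g^2(1-\delta_n)$. Since $2n_1g^2=[1-o(1)]Ng$, the theorem follows. ■

**Proof of Theorem 2.** Write $\Delta=1/(T\tau^2)$ and $X=Th(\tau)/\kappa$. Apply Proposition 1 with $\epsilon/3$ in place of $\epsilon$. Let $U$ be the set of $i$ for which $A_i$ fails, so that $E|U|\le CN\Delta$. Call an edge *false* if $\rho_{ij}=0$, and let $V$ be the number of ordered pairs $i,j\notin U$ joined by a false edge in step 1.

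By Lemma 1, each uncorrelated pair in $\mathcal E$ is an edge with probability at most $90\kappa\Delta$. By (7), $\ln(N/m)\le(1-\epsilon/2)X$. Hence (3) gives
$$E(V)\le CmN\Delta+2N^2e^{-(1-\epsilon/3)X}\le CmN\Delta+2mNe^{-\epsilon X/6}\le CmN\Delta,$$
where the last step uses $e^{-x}\le1/x$ and (2).

Let $B$ consist of $U$ and of the vertices outside $U$ that have more than $m$ false edges to vertices outside $U$. Then $|B|\le|U|+V/m$, so $E|B|\le CN\Delta$. A vertex outside $B$ has fewer than $2m$ neighbours outside $B$.

Condition on the data, and let $S$ be the number of rounds in step 2. In any round, either the selected vertex lies in $B$, or at least half of its $4m$ or more current neighbours do. Each round therefore deletes a member of $B$ with conditional probability at least $1/2$. At most $|B|$ rounds can do so. It follows that $E(S)\le2E|B|\le CN\Delta$.

Every surviving false edge is either counted in $V$ or has an endpoint in $U$, and all final degrees are below $4m$. A non-zero correlation is missed only if an endpoint is deleted or $|\hat\rho_{ij}|\le\tau$. Thus
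$$H(\widetilde{\mathbf R}_{PMT})\le V+8m|U|+4mS+\sum_{i\ne j,\ \rho_{ij}\ne0}I(|\hat\rho_{ij}|\le\tau).$$
By (7) and Lemma 1, each term of the last sum has expectation at most $90\kappa/(T\epsilon^2\rho^2)\le C\Delta$. There are at most $mN$ such terms, and the result follows. ■

**Proof of Theorem 3.** A misclassified element of $\widetilde{\mathbf R}_{PMT}$ has error at most one. A correctly classified element has error zero if $\rho_{ij}=0$, and error $\hat\rho_{ij}-\rho_{ij}$ otherwise. By Lemma 1, the risk is at most $E(H)+90\kappa mN/T$. Theorem 2 gives the first bound.

For the second, (2) and (7) give $T\tau^2\ge\log_2(N/m)\ge3$. Hence $3\le k\le\min(T,2T\tau^2)$, and each block has at least $1/(4\tau^2)$ observations. By Lemma 1, each block correlation has mean squared error at most $360\kappa\tau^2$.

Put $\zeta_{ij}=\rho^\circ_{ij}-\rho_{ij}$. If $|\zeta_{ij}|>x$, then at least $k/2$ of the independent blocks have error greater than $x$. Since $1440e^2<104^2$, for $x\ge w$ we obtain
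$$\Pr(|\zeta_{ij}|>x)\le2^k(360\kappa\tau^2/x^2)^{k/2}\le e^{-k}(w/x)^k.$$
Integrating, and using $k\ge3$, gives $E[\zeta_{ij}^2I(|\zeta_{ij}|>w)]\le3w^2e^{-k}$.

If $|\zeta_{ij}|\le w$, the clipping interval contains $\rho_{ij}$. Clipping then does not increase the error, and leaves it at most $2w$. If $|\zeta_{ij}|>w$, the error after clipping is at most $2|\zeta_{ij}|$. Therefore
$$E\|\widetilde{\mathbf R}_{C\text{-}PMT}-\mathbf R\|_F^2\le\frac{90\kappa mN}{T}+4w^2E\,H(\widetilde{\mathbf R}_{PMT})+12N^2w^2e^{-k}.$$
The second term is at most $CmN/T$ by Theorem 2. As $N/m\le2^{T\tau^2}$, the third is at most $CmN\tau^2(2/e)^{T\tau^2}\le CmN/T$. ■

**Proof of Theorem 4.** Suppose that $P$ and $Q$ are finitely supported bivariate distributions with marginal kurtoses at most $\kappa$, correlations $\rho$ and $0$, and finite divergence $D=E_P\ln(dP/dQ)$. We use the change of measure behind Stein's lemma.

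Choose $\delta>0$ such that $\ln N\ge(D+2\delta)T$ eventually. Let $\ell$ be the likelihood ratio of $P$ to $Q$ for $T$ observations. For every fixed $a>0$, validity under $Q$ and the law of large numbers give
$$\Pr\nolimits_P(p_{ij}\le a/N)\le\Pr\nolimits_P[\ln\ell>(D+\delta)T]+e^{(D+\delta)T}a/N\to0.$$
The bound is the same for all correlated pairs. Hence the number $Z$ of unordered correlated pairs with $p_{ij}\le a/N$ has $E(Z)=o(N)$.

Take $a=4$ and $N$ large. If one of the listed procedures makes at most $N$ rejections, every rejected $p$-value is at most $a/N$, and $H\ge N-2Z$. If it makes more than $N$ rejections, more than $N/2$ of them are false, and $H>N$. Thus $E(H)\ge[1-o(1)]N$. It remains to construct $P$ and $Q$, and we take whichever of the following designs has the smaller $D$.

*Design A.* For small $\theta\ge0$, the implicit function theorem gives a smooth solution $q=q(\theta)$ of
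$$1/q+\theta^2/(1-q)=\kappa(1+\theta)^2,\qquad q(0)=1/\kappa,\quad q'(0)=-2/\kappa.$$
Let $P_r$ be the following distribution. With probability $q$, draw two uniform signs with correlation $r$. Otherwise, let both coordinates equal $\pm\sqrt{\theta q/(1-q)}$, with a common uniform sign. The marginals have mean zero, variance $q(1+\theta)$ and kurtosis $\kappa$, and the correlation is $(r+\theta)/(1+\theta)$.

Take $Q=P_{-\theta}$ and $P=P_r$ with $r=\rho-\theta(1-\rho)$. Then
$$D=q\left[\frac{1+r}2\ln\frac{1+r}{1-\theta}+\frac{1-r}2\ln\frac{1-r}{1+\theta}\right]=\frac{h(\rho)+\theta b(\rho)}{\kappa}+O(\theta^2),$$
where $b(\rho)=\rho-2h(\rho)-(1-\rho)h'(\rho)$. Since $h'(\rho)=\operatorname{artanh}\rho$, we have $b(0)=0$ and
$$b'(\rho)=\rho/(1+\rho)-\operatorname{artanh}\rho<0.$$
Thus $D<h(\rho)/\kappa$ for small $\theta>0$.

*Design B.* Let $P$ be the distribution of two uniform signs with correlation $\rho$. Let $Q$ draw from $P$ with probability $1-q$, and otherwise uniformly from $\{(A,-A),(-A,A)\}$, where $qA^2=(1-q)\rho$. Then $Q$ has zero correlation and marginal kurtosis
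$$\frac{1/(1-q)+\rho^2/q}{(1+\rho)^2}.$$
For large $\kappa$, this equals $\kappa$ at a value of $q$ satisfying $\kappa q\to\rho^2/(1+\rho)^2$. Since $D\le-\ln(1-q)$, the final assertion follows. ■

**Proof of Theorem 5.** Choose $L$ with $(L-5)/(L+1)>(1+\rho)/2$. Let $x_{it}=\sigma_tu_{it}$, where the $u_{it}$ form $N/2$ independent pairs of uniform signs with correlation $\rho$. Independently, let $\sigma_t=\sqrt{LT}$ with probability $(\kappa-1)/(LT)^2$, and $\sigma_t=1$ otherwise. Then $E(\sigma_t^2)\ge1$ and $E(\sigma_t^4)\le\kappa$, so the distribution lies in $\mathcal P(N,2,\rho,\kappa)$.

Suppose first that the threshold is at most $(1+\rho)/2$. With probability at least a constant times $1/T$, exactly one $\sigma_t$ differs from one. On this event, for $T\ge L$ and all $i,j$,
$$|\langle x_i\rangle|\le2,\qquad|\langle x_ix_j\rangle|\ge L-1,\qquad\langle x_i^2\rangle\le L+1.$$
Hence $|\hat\rho_{ij}|\ge(L-5)/(L+1)$. All $N(N-2)$ null elements are retained, and the loss is at least $\sqrt{N(N-2)}/2$. The expected loss is thus at least $cN/T$.

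Suppose instead that the threshold exceeds $(1+\rho)/2$. With probability tending to one, every $\sigma_t$ equals one. Conditionally on this, Lemma 1 shows that each of the $N$ non-zero off-diagonal elements is retained with probability $O(1/T)$. By Markov's inequality, at least half of them are lost with probability tending to one. The loss is then at least $\rho\sqrt{N/2}$. ■

## Supplementary Appendix A: Technical Lemmas

### A.1 Statement of technical lemmas

Lemma 1 is standard. Lemma 2 is related to the inequality $e^{x-x^2/6}\le1+x+x^2/3$ of Delyon (2009), which is its limit as $\tau\to0$ with $|z|=v$ and $\tau z=x$ fixed. What matters here is that equality holds at $(z,v)=(0,0)$ and $(\pm1,1)$, the values taken in the design of Theorem 1. The other borrowed device, the random deletion in step 2, follows the idea of the vertex cover algorithm of Pitt (1985).

**Lemma 1** *Under Assumption 2, $E(\hat\rho_{ij}-\rho_{ij})^2\le90\kappa/T$ for all $i\ne j$ and $T\ge1$.*

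**Lemma 2** *Let $0<\tau<1$, and define $\lambda$, $\Lambda$ and $\beta$ by (4). Put*
$$G(r)=\ln(1+r)-\frac r{1+r},\quad c_\pm=(1\pm\tau)[G(\pm\tau)-\beta],\quad c_0=\frac{c_++c_-}2,\quad c_1=\frac{c_+-c_-}2.$$
*Then $0<\beta\le\Lambda$, $c_\pm>0$, and for all $|z|\le v$,*
$$\exp\left[\lambda z-\Lambda v-\beta(v^2-v)\right]\le1+(\tau-c_1)z+c_0(v^2-v)+c_1zv. \tag{A.1}$$

**Lemma 3** *Let $0<\tau\le1-\epsilon$, and define $\xi$ and $\phi$ by (5) with $M^2=L/\tau$. There are constants $C_0=C_0(\epsilon)$ and $L_0=L_0(\kappa,\epsilon)$ such that the following holds for $L\ge L_0$. If $E(a^2)=E(b^2)=1$, $E(ab)=0$, $E(a^4)\le\kappa$ and $E(b^4)\le\kappa$, then*
$$E\,e^{\xi(a,b)}\le1+\frac{C_0\tau^3}{2\kappa^2}\left|E[\phi(a)b+a\phi(b)]\right|.$$

### A.2 Proofs of lemmas

**Proof of Lemma 1.** Let $s_{ij}=\langle y_iy_j\rangle-\langle y_i\rangle\langle y_j\rangle$. Since $E\langle y_i\rangle^4\le\kappa/T^3+3/T^2\le4\kappa/T$, we have $E(s_{ij}-\rho_{ij})^2\le10\kappa/T$, including when $i=j$. Also
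$$\hat\rho_{ij}-\rho_{ij}=\hat\rho_{ij}\left(1-\sqrt{s_{ii}s_{jj}}\right)+(s_{ij}-\rho_{ij}),$$
and $\sqrt{s_{ii}s_{jj}}$ lies between $s_{ii}$ and $s_{jj}$. Hence
$$|\hat\rho_{ij}-\rho_{ij}|\le|s_{ii}-1|+|s_{jj}-1|+|s_{ij}-\rho_{ij}|,$$
which gives the result. ■

**Proof of Lemma 2.** Put
$$\bar G(r)=\frac1r\int_0^rG(s)\,ds=\frac{(2+r)\ln(1+r)-2r}{r},$$
so that $\beta=\bar G(\tau)$. We have $G(0)=0$ and $G'(r)=r/(1+r)^2$. On $(0,1)$, therefore, $G$ is strictly increasing, $G(r)\le r^2/2$, and $G(r)\le G(-r)$. It follows that
$$0<\beta<G(\tau)\le G(-\tau),\qquad\beta\le\bar G(-\tau),\qquad\beta\le\tau^2/6\le\Lambda.$$
In particular, $c_\pm>0$.

For fixed $v$, the left side of (A.1) is convex in $z$ and the right side is affine. It is enough to consider $z=\pm v$. Let $r=\pm\tau$ and $c=c_\pm$ accordingly. Since $\pm\lambda-\Lambda=\ln(1+r)$, we must show that for $v\ge0$,
$$F(v)=\left[1+rv+c(v^2-v)\right]\exp\left[-v\ln(1+r)+\beta(v^2-v)\right]\ge1.$$
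Direct calculation gives
$$F(0)=F(1)=1,\qquad F'(1)=0,\qquad F'(0)=r[\beta-\bar G(r)]\ge0.$$

The derivative $F'$ is a positive function times a cubic with leading coefficient $2\beta c>0$. This cubic vanishes at $1$ and, by Rolle's theorem, at some $v_1\in(0,1)$. Its third root $v_0$ is therefore real. Its value at zero is $-2\beta cv_0v_1\ge0$, so $v_0\le0$. Thus $F$ increases on $(0,v_1)$, decreases on $(v_1,1)$, and increases on $(1,\infty)$. As $F(0)=F(1)=1$, the claim follows. ■

**Proof of Lemma 3.** As $\tau\to0$, $\beta=\tau^2/6+O(\tau^3)$ and $c_\pm=\tau^2/3+O(\tau^3)$. By continuity and positivity, there is a constant $C_0=C_0(\epsilon)$ such that on $(0,1-\epsilon]$,
$$|c_1|\le C_0\tau^3,\qquad c_0-|c_1|=\min(c_+,c_-)\ge\tau^2/C_0,\qquad\tau+|c_1|+c_0\le C_0\tau.$$
Take $L_0=2\kappa C_0^2$, and put $\psi=[\phi(a)b+a\phi(b)]/(2\kappa^2)$. We claim that for all real $a$ and $b$,
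$$e^{\xi(a,b)}\le1+(\tau-c_1)z+c_0(v^2-v)+c_1\psi. \tag{A.2}$$

If $|a|,|b|\le M$, then $\psi=zv$ and (A.2) is (A.1). Otherwise $\xi=0$ and $v>L/(2\kappa\tau)\ge C_0^2/\tau$. Since $|z|\le v$ and $|\psi|\le|z|v\le v^2$, the right side of (A.2) is then at least
$$1+(c_0-|c_1|)v^2-(\tau+|c_1|+c_0)v\ge1+\tau v(\tau v/C_0-C_0)\ge1.$$
This proves (A.2).

Finally, $E(z)=0$, $c_0>0$, and
$$E(v^2)\le\frac{E(a^4+b^4)}{2\kappa^2}\le\frac1\kappa=E(v).$$
Taking expectations in (A.2) completes the proof. ■
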